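\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\re}{{\mathbb R}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\spd}{\operatorname{sp}}

\title{Sharp bounds for the speedup of iterative splitting methods\\
with a nonnegative Jacobi matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Novati, Tagliaferro and Zennaro (2025) attached an iterative method to every ordered
partition of the entries of the Jacobi iteration matrix $B_J$. They proved that, if $B_J$
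is irreducible, nonnegative and convergent, each refinement of the partition gives a faster
method. Under the same hypotheses, we determine how much faster. One refinement step at most
doubles the rate of convergence, and the total speedup over the Jacobi method is less than
$2\ell^2$, where $\ell$ is a mean cycle length of $B_J$. For every integer $\ell\ge2$ this
constant is the best possible, and for each value of $\rho(B_J)$ we find the exact set of
spectral radii that occur over all such matrices and all partitions. Symmetric matrices have
$\ell=2$. Their sharp constant is therefore $8$, and it becomes $8(m-1)/m$ if the rows of
$B_J$ have at most $m\ge2$ nonzero entries. When the graph of $B_J$ is a tree, or more
generally a directed cactus, we also exhibit a fastest method of the whole class.
\end{abstract}

\section{Introduction}
\label{introduction}

Consider a linear system
\begin{equation}
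Ax=b,
\label{system}
\end{equation}
where $A\in\re^{n\times n}$, $n\ge2$, has a nonsingular diagonal part $D$. The Jacobi
method is based on the equivalent form $x=B_Jx+c$, with
$$
B_J=I-D^{-1}A=L+U,\qquad c=D^{-1}b,
$$
where $L$ and $U$ are strictly lower and strictly upper triangular. The forward, backward
and symmetric Gauss-Seidel methods have the iteration matrices
$$
B_{fGS}=(I-L)^{-1}U,\qquad B_{bGS}=(I-U)^{-1}L,\qquad B_{sGS}=B_{bGS}B_{fGS}.
$$
\emph{Throughout the paper $B_J=[b_{ij}]$ is assumed to be irreducible and nonnegative},
and we denote its spectral radius by
$$
\mu:=\rho(B_J)>0.
$$
We call $B_J$ \emph{symmetrizable} if a positive diagonal similarity makes it symmetric.
This happens whenever $A$ is symmetric with a positive diagonal.

Novati, Tagliaferro and Zennaro~\cite{NTZ} placed these methods, together with those of
Ahmadi et al.~\cite{AMKS}, in a single class.

\begin{definition}[\cite{NTZ}]
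A \emph{splitting} of $B_J$ of order $d$ is an ordered $d$-tuple
$\cB_{(d)}=\{B_1,\ldots,B_d\}$ of nonzero matrices with disjoint supports and sum $B_J$.
The associated method is
\begin{equation}
x_p^{(\nu+1)}=\sum_{q<p}B_qx_q^{(\nu+1)}+\sum_{q\ge p}B_qx_q^{(\nu)}+c,
\qquad p=1,\ldots,d,
\label{scheme}
\end{equation}
and its $dn\times dn$ iteration matrix is also denoted by $\cB_{(d)}$.

A \emph{refinement step} replaces one element by two consecutive elements $B',B''$ that
split it and satisfy $B''B'\ne O$. Cyclic shifts of the tuple are allowed before and after
the replacement. We write $\cB'_{(d')}\succ\cB_{(d)}$ if $\cB'_{(d')}$ results from
$\cB_{(d)}$ by one or more such steps.
\end{definition}

Every method of the class can be run with one multiplication per nonzero entry of $B_J$ in
each iteration. For $\mu\ne1$ it is therefore natural to compare the methods by the
\emph{speedup factor}
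$$
\spd(\cB):=\frac{\log\rho(\cB)}{\log\mu}.
$$
The main theorem of \cite{NTZ} extends the theorem of Stein and Rosenberg~\cite{SR}. It
says that, if $\mu<1$ and $\cB'_{(d+1)}\succ\cB_{(d)}$, then
\begin{equation}
\rho(\cB'_{(d+1)})<\rho(\cB_{(d)})\le\mu .
\label{NTZ}
\end{equation}
The inequalities are reversed for $\mu>1$ and become equalities for $\mu=1$.

Inequality \eqref{NTZ} does not measure the gain. Since $d$ can be as large as $n(n-1)$, it
leaves room for speedups that grow with the dimension, even for symmetric systems. Nor does
it single out a fastest method, because the order $\succ$ has many maximal elements.

Answers to such questions are known for narrower classes. For a symmetric $B_J$ with $\mu<1$,
the work of Kahan~\cite{Ka} and Varga~\cite{V59} gives $\rho(B_{fGS})\ge\mu^2$ for every
ordering of the unknowns, with equality for the consistent orderings of Young~\cite{Y}; see
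\cite[Chapter~4]{V}. For lower Hessenberg M-matrices, Gemignani and Poloni~\cite{GP} showed
that backward Gauss-Seidel is the fastest among the regular splittings that can be solved by
substitution. These results do not cover \eqref{scheme}, in which the entries of one row may
be used at many different moments of an iteration.

In this paper we turn \eqref{NTZ} into a sharp two-sided statement. Let $\mu<1$. For one
refinement step we prove that
$$
\rho(\cB_{(d)})^2\le\rho(\cB'_{(d+1)})<\rho(\cB_{(d)}).
$$
Our main result concerns the effect of arbitrarily many steps. We define a \emph{mean cycle
length} $\ell=\ell(B_J)$, which is at most the length of the longest cycle in the graph of
$B_J$ and equals $2$ for every symmetrizable matrix. For an explicit function
$\Lambda_\ell$, all splittings of all orders satisfy
\begin{equation}
\mu^{2\ell^2}\le\Lambda_\ell(\mu)<\rho(\cB_{(d)})\le\mu .
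\label{main-intro}
\end{equation}
If $\ell$ is an integer, every number in $(\Lambda_\ell(\mu),\mu]$ is the spectral radius of
some splitting of some matrix with these values of $\mu$ and $\ell$. In particular, on a
symmetric $B_J$ no splitting is $8$ times as fast as Jacobi, and $8$ cannot be replaced by a
smaller constant. The corresponding curve is
\begin{equation}
\mu=\frac{2ue^{u/2}}{(1+u)e^u-1},\qquad \Lambda_2(\mu)=\frac{e^{-u}}{1+u},\qquad u>0 .
\label{curve}
\end{equation}

Some of our tools have a long history. Varga~\cite{V59} studied orderings through the Perron
root of a matrix depending on a parameter. Counts of distinguished arcs along circuits or
walks were applied to matrix splittings by Schneider~\cite{S} and in
\cite[Section~6]{GP}, and Section~\ref{delays} adapts that idea to \eqref{scheme}. Averaging
against products of left and right Perron vectors is in the spirit of Friedland and
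Karlin~\cite{FK}, and cycle decompositions of stationary flows are treated by
Kalpazidou~\cite{Kal}. The new ingredients are an estimate at a single vertex, valid for
every splitting (Lemma~\ref{local}), and a family of splittings for which it loses nothing.
The standard facts of Perron-Frobenius theory that we use can be found in \cite{V}.

The plan of the paper is the following.

In Section~\ref{delays} we compare splittings by counting delays along closed walks, and we
deduce the two-sided refinement theorem.

In Section~\ref{lower} we define $\ell(B_J)$ and $\Lambda_\ell$ and prove
\eqref{main-intro}.

In Section~\ref{DF} we introduce the \emph{depth-first splittings}, prove that they are
optimal on cacti, and use them to show that \eqref{main-intro} is sharp for integer $\ell$.

In Section~\ref{sparse} we obtain the sharp bound for symmetrizable matrices with a bounded
number of entries per row.

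In Section~\ref{GS} we locate the Gauss-Seidel methods on this scale.
Section~\ref{examples} contains examples and Section~\ref{conclusions} some closing comments.

\section{Comparison of splittings by delays}
\label{delays}

Let $G$ be the directed graph on $\{1,\ldots,n\}$ with an arc $e=(i,j)$ of weight
$b_e:=b_{ij}$ whenever $b_{ij}>0$. It is strongly connected and has no loops. We write
$e\to f$ if $f$ leaves the vertex that $e$ enters. A \emph{closed walk} $W$ is a cyclic
sequence of arcs $e_1\to e_2\to\cdots\to e_r\to e_1$. Its length is $|W|:=r$ and its weight
is $b(W):=b_{e_1}\cdots b_{e_r}$. A \emph{cycle} is a closed walk without repeated vertices.

\subsection{The arc matrix of a splitting}

A splitting amounts to a labelling of the arcs: we put $t(e):=p$ if the entry $b_e$ belongs
to $B_p$.

\begin{definition}
A pair $e\to f$ is \emph{delayed} if $t(f)\ge t(e)$. We set $\chi(e,f):=1$ for a delayed
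pair and $\chi(e,f):=0$ otherwise. The \emph{delay number} $N(W)$ of a closed walk is the
sum of $\chi$ over its $|W|$ consecutive pairs. For $z>0$, the \emph{arc matrix} $M(z)$ is
indexed by the arcs of $G$ and has the entries
$$
M(z)_{e,f}:=\begin{cases} b_e\,z^{\chi(e,f)} & \text{if } e\to f,\\
0&\text{otherwise.}\end{cases}
$$
\end{definition}

Labels cannot decrease strictly all the way around a closed walk. Hence
\begin{equation}
1\le N(W)\le|W|,
\label{N-bounds}
\end{equation}
and the Jacobi splitting $\{B_J\}$ has $N(W)=|W|$.

\begin{lemma}
\label{arc}
The function $z\mapsto\rho(M(z))$ is continuous and strictly increasing, with
$\rho(M(1))=\mu$. Moreover, $\lambda:=\rho(\cB_{(d)})$ is positive and
$\rho(M(1/\lambda))=1$. In particular, $\lambda-1$ and $\mu-1$ have the same sign.
\end{lemma}

\begin{proof}
The matrix $M(z)$ is irreducible because $G$ is strongly connected, and by
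\eqref{N-bounds} some of its entries depend on $z$. Thus $\rho(M(z))$ is continuous and
strictly increasing. It tends to $0$ as $z\to0$, since the limit matrix is nilpotent. It
tends to infinity with $z$, since $\rho(M(z))^{|C|}\ge b(C)z^{N(C)}$ for any cycle $C$. If
$B_Jv=\mu v$ with $v>0$, the numbers $b_{ij}v_j$ form a positive eigenvector of $M(1)$ for
the eigenvalue $\mu$, so $\rho(M(1))=\mu$.

Now choose $z$ with $\rho(M(z))=1$, and $y>0$ with $M(z)y=y$. Define positive vectors
$\alpha_1,\ldots,\alpha_d\in\re^n$ by
$$
(\alpha_p)_j:=\sum_{f \text{ leaves } j,\ t(f)<p}y_f+z\sum_{f\text{ leaves } j,\ t(f)\ge p}y_f .
$$
The equation $M(z)y=y$ says that $y_e=b_e(\alpha_{t(e)})_j$ for each arc $e=(i,j)$.
Therefore $(B_q\alpha_q)_i$ is the sum of the $y_e$ over the arcs with label $q$ that leave
$i$, and
$$
\alpha_p=\sum_{q<p}B_q\alpha_q+z\sum_{q\ge p}B_q\alpha_q,\qquad p=1,\ldots,d.
$$
By \eqref{scheme}, the vector with blocks $\alpha_p$ is an eigenvector of the nonnegative
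matrix $\cB_{(d)}$ for the eigenvalue $1/z$. As this vector is positive, $1/z=\lambda$.
\end{proof}

\begin{remark}
\label{trace}
A nonnegative matrix satisfies $\rho(M)=\limsup_{r}(\operatorname{tr}M^r)^{1/r}$, and
$\operatorname{tr}M(z)^r$ is a sum of terms $b(W)z^{N(W)}$ with $|W|=r$. The arcs of a
closed walk, counted with multiplicity, can be partitioned into cycles. So, for a fixed graph
and fixed labels, $\rho(M(z))$ depends only on the cycle weights $b(C)$ and is nondecreasing
in them.

In particular, if all the cycles of $G$ have length $2$, replacing $b_{ij}$ by
$\sqrt{b_{ij}b_{ji}}$ makes $B_J$ symmetric and changes neither $\mu$ nor
$\rho(\cB_{(d)})$.
\end{remark}

\subsection{A two-sided refinement theorem}

The following criterion applies whether or not the two splittings are related by refinement.

\begin{theorem}
\label{comparison}
Let $B_J$ be irreducible and nonnegative with $\mu\ne1$. Let $\cB$ and $\cB'$ be splittings
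of $B_J$ with delay numbers $N$ and $N'$, and let $\theta>0$. If $N'(W)\le\theta N(W)$ for
all closed walks $W$, then
$$
\spd(\cB)\le\theta\,\spd(\cB'),
$$
with equality if and only if $N'(W)=\theta N(W)$ for all $W$.
\end{theorem}

\begin{proof}
Give the pair $e\to f$ the length $\theta\chi(e,f)-\chi'(e,f)$. No closed walk has negative
total length. Hence the shortest distances $\delta(e)$ from a fixed arc are finite, and
$$
\varepsilon(e,f):=\theta\chi(e,f)-\chi'(e,f)+\delta(e)-\delta(f)\ge0
\qquad\text{whenever } e\to f.
$$
Put $\zeta:=1/\rho(\cB')$. The matrix $M(\zeta^\theta)$ is diagonally similar to the matrix
with entries $M'(\zeta)_{e,f}\,\zeta^{\varepsilon(e,f)}$, and $\rho(M'(\zeta))=1$. If
$\mu<1$, then $\zeta>1$, so that $\rho(M(\zeta^\theta))\ge1$ and Lemma~\ref{arc} gives
$\zeta^\theta\ge1/\rho(\cB)$. If $\mu>1$, these three inequalities are reversed. In both
cases $\spd(\cB)\le\theta\spd(\cB')$.

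Since $M'(\zeta)$ is irreducible, equality holds exactly when $\varepsilon$ vanishes
identically. The sum of $\varepsilon$ along $W$ is $\theta N(W)-N'(W)$, and every pair
$e\to f$ lies on a closed walk. This proves the last assertion.
\end{proof}

Comparison with the Jacobi splitting by means of \eqref{N-bounds} shows that every splitting
has $\spd(\cB)\ge1$. For refinements we obtain the following strengthening of \eqref{NTZ},
which includes the divergent case.

\begin{corollary}
\label{refinement}
Let $B_J$ be irreducible and nonnegative with $\mu\ne1$. If $\cB'_{(d')}\succ\cB_{(d)}$, then
$$
\spd(\cB_{(d)})<\spd(\cB'_{(d')})\le(d'-d+1)\spd(\cB_{(d)}).
$$
For all $d'>d\ge1$ and all $\mu\ne1$, there are examples that attain the upper bound.
\end{corollary}

\begin{proof}
The number $t(e)-t(f)+d\,\chi(e,f)$ is the representative of $t(e)-t(f)$ modulo $d$ in
$\{1,\ldots,d\}$, and its sum along $W$ is $dN(W)$. Cyclic shifts therefore preserve delay
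numbers. So we may assume that the elements of $\cB_{(d)}$ are the sums of successive groups
of elements of $\cB'_{(d')}$. Then $t$ is a nondecreasing function of $t'$, and
$\chi'\le\chi$.

In a single refinement step, the condition $B''B'\ne O$ provides a pair $e\to f$ with $e$ in
$B''$ and $f$ in $B'$. This pair is delayed before the step and not after it. Hence
$N'(W)<N(W)$ for a closed walk containing it. Theorem~\ref{comparison} with $\theta=1$,
applied to each step, gives the strict inequality.

Next, cut a closed walk $W$ at the $N'(W)$ pairs that are delayed for $t'$. Along each piece
$t'$ decreases strictly. A pair inside the piece is delayed for $t$ only if its two labels
belong to the same group, and this happens at most $d'-d$ times in each piece. Thus
$N(W)\le(d'-d+1)N'(W)$, and Theorem~\ref{comparison} gives the upper bound.

Finally, let $G$ be a single cycle $C$ whose arcs have weight $\mu$ and, in order, the labels
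$d',\ldots,1$. Form $\cB_{(d)}$ by adding up the first $d'-d+1$ elements. Then
$\cB'_{(d')}\succ\cB_{(d)}$, $N'(C)=1$ and $N(C)=d'-d+1$, so equality holds.
\end{proof}

\section{A lower bound for all splittings}
\label{lower}

We now look for a bound that depends neither on the order $d$ nor on the dimension $n$. It
must involve the cycles of $G$, since by the last example a single cycle of length $n$ admits
the speedup $n$.

\subsection{The mean cycle length}

Let $u,v>0$ be left and right Perron vectors of $B_J$ with $u^Tv=1$, and set
$$
\pi_i:=u_iv_i,\qquad \varphi_{ij}:=u_ib_{ij}v_j/\mu .
$$
Then $\sum_j\varphi_{ij}=\sum_j\varphi_{ji}=\pi_i$ and $\sum_i\pi_i=1$. Thus $\varphi$ is a
circulation on $G$ of total mass one, and it is a positive combination of cycles.

\begin{definition}
A \emph{cycle decomposition} is a finite family of cycles $C$, possibly with repetitions, and
of numbers $\gamma_C>0$, such that $\sum_{C\ni e}\gamma_C=\varphi_e$ for every arc $e$. The
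\emph{mean cycle length} of $B_J$ is
$$
\ell(B_J):=\Big(\max\sum_C\gamma_C\Big)^{-1},
$$
the maximum being taken over all cycle decompositions.
\end{definition}

\begin{remark}
The maximum is the value of a bounded linear program, so it is attained. Since
$\sum_C\gamma_C|C|=1$, the number $\ell(B_J)$ is a weighted average of cycle lengths. It lies
between the lengths of the shortest and the longest cycle of $G$. Scaling $B_J$ or applying a
positive diagonal similarity does not change $\varphi$. If $B_J$ is symmetrizable, then
$\varphi_{ij}=\varphi_{ji}$, so $\varphi$ decomposes into cycles of length $2$ and
$\ell(B_J)=2$, whatever the graph.
\end{remark}

Fix a cycle decomposition. A \emph{passage} is a pair $s=(C,j)$ formed by a member $C$ of the
family and one of its vertices $j$. We say that $s$ lies \emph{on} $C$ and \emph{at} $j$, and
we denote by $e_s$ and $f_s$ the arcs of $C$ that enter and leave $j$. Given a splitting, the
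passage is \emph{delayed} if $e_s\to f_s$ is. By \eqref{N-bounds}, every cycle carries a
delayed passage.

From now on, for $\lambda\in(0,1)$ we write
\begin{equation}
z:=1/\lambda,\qquad \sigma:=(1-\lambda)/\lambda=z-1 .
\label{sigma}
\end{equation}
We also need the functions
$$
g_k(x):=k\big(1-(1+x)^{-1/k}\big),\quad k=1,2,\ldots,\qquad g_\infty(x):=\log(1+x).
$$
They are increasing and strictly concave on $[0,\infty)$, with $g_k(0)=0$ and $g_k'(0)=1$.
For $x>0$, the sequence $g_k(x)$ increases strictly to $g_\infty(x)$.

The next lemma is the key step. It rests on the fact that delayed passages at the same vertex
also delay one another.

\begin{lemma}
\label{local}
Let $\mu<1$. Fix a cycle decomposition and a splitting with spectral radius $\lambda$. There
are numbers $w_s>0$ and $h_s\ge1$, indexed by the passages, with the following properties.
\begin{itemize}
\item[\rm(a1)] At each vertex $j$ we have $\sum_{s\text{ at }j}w_s=1$.
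\item[\rm(a2)] On each cycle $C$ of the decomposition we have
$$
\prod_{s\text{ on }C}\frac{w_s}{h_s}=b(C)\prod_{e\in C}\frac{\gamma_C}{\varphi_e}
=\mu^{|C|}\prod_{j\in C}\frac{\gamma_C}{\pi_j}.
$$
\item[\rm(a3)] Let $S$ be a set of $r\ge1$ delayed passages at one vertex, and let
$Q:=\sum_{s\in S}w_s$. Then $\sigma w_s/h_s<1$ for all $s\in S$, and
$$
\prod_{s\in S}\Big(1-\frac{\sigma w_s}{h_s}\Big)\ge\frac1{1+\sigma Q},\qquad
\sum_{s\in S}\frac{w_s}{h_s}\le\frac{g_r(\sigma Q)}{\sigma}.
$$
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma~\ref{arc} there is $y>0$ with $M(z)y=y$. Let $Y_i$ be the sum of the $y_e$ over the
arcs that leave $i$. For $e=(i,j)$ put
$$
w_e:=\frac{y_e}{Y_i},\qquad h_e:=1+\sigma\sum_{f\text{ leaves }j,\ t(f)\ge t(e)}w_f .
$$
The eigenvalue equation reads $w_eY_i=b_eh_eY_j$. Multiplying along a cycle, we get
$\prod_{e\in C}w_e/h_e=b(C)$. For a passage $s=(C,j)$ define
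$$
w_s:=w_{f_s}\,\gamma_C/\varphi_{f_s},\qquad h_s:=h_{e_s}.
$$
The numbers $w_s$ of the passages with $f_s=f$ add up to $w_f$, which gives (a1). The first
equality of (a2) is now immediate. The second follows from
$\prod_{e\in C}\varphi_e=\mu^{-|C|}b(C)\prod_{j\in C}\pi_j$.

To prove (a3), number the passages of $S$ so that
$t(f_{s_1})\ge\cdots\ge t(f_{s_r})$. Since $s_a$ is delayed, for every $a'\le a$ we have
$$
t(f_{s_{a'}})\ge t(f_{s_a})\ge t(e_{s_a}).
$$
Consequently $h_{s_a}\ge K_a:=1+\sigma(w_{s_1}+\cdots+w_{s_a})$. With $K_0:=1$, this yields
$$
1-\frac{\sigma w_{s_a}}{h_{s_a}}\ge\frac{K_{a-1}}{K_a}>0 .
$$
The product of the right-hand sides is $1/K_r=1/(1+\sigma Q)$. By the arithmetic-geometric
mean inequality, the sum of the left-hand sides is at least $r(1+\sigma Q)^{-1/r}$, and this
is the last assertion.
\end{proof}

\subsection{The limiting curves}

\begin{definition}
For real $\ell\ge2$, $k\in\{1,2,\ldots,\infty\}$ and $\lambda\in(0,1)$, with $\sigma$ as in
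\eqref{sigma}, we set
\begin{equation}
\Phi_{\ell,k}(\lambda):=\max_{0\le Q\le1}
\left(\frac{\ell\,g_k(\sigma Q)}{\sigma}\right)^{1/\ell}
\left(\frac{\ell\,(1-Q)}{\ell-1}\right)^{1-1/\ell}.
\label{Phi}
\end{equation}
We denote the inverse function by $\Lambda_{\ell,k}$, and we omit the index $k$ when
$k=\infty$.
\end{definition}

The maximum in \eqref{Phi} is attained only at points with $0<Q<1$. The next lemma shows
that the inverse exists.

\begin{lemma}
\label{curves}
The function $\Phi_{\ell,k}$ is an increasing homeomorphism of $(0,1)$ onto itself. With
$\kappa:=2\ell^2/(1+1/k)$, we have
$$
\Lambda_{\ell,k}(\mu)\ge\mu^{\kappa}\quad\text{for } 0<\mu<1,\qquad
\lim_{\mu\to1^-}\frac{\log\Lambda_{\ell,k}(\mu)}{\log\mu}=\kappa .
$$
\end{lemma}

\begin{proof}
For $Q>0$, the quotient $g_k(\sigma Q)/\sigma$ decreases strictly with $\sigma$. Uniformly in
$Q\in[0,1]$, it tends to $0$ as $\sigma\to\infty$ and to $Q$ as $\sigma\to0$. In the second
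limit the maximum in \eqref{Phi} equals $1$, at $Q=1/\ell$. Since $\Phi_{\ell,k}$ is
continuous, the first assertion follows.

Let $k$ be finite and fix $Q\in(0,1)$. Put $\tau:=(1+\sigma Q)^{1/k}$ and consider the two
probability vectors
$$
w_0:=1-Q,\quad w_a:=\frac{\tau^a-\tau^{a-1}}{\sigma},\qquad
\omega_0:=1-\frac1\ell,\quad\omega_a:=\frac1{k\ell},\qquad a=1,\ldots,k.
$$
By concavity of the logarithm, $E:=\sum_{a=0}^k\omega_a\log(w_a/\omega_a)\le0$. Since
$$
\tau^a=z(w_1+\cdots+w_a)+(w_{a+1}+\cdots+w_k+w_0),
$$
concavity also gives $\log\tau^a\ge E+\frac{a}{k\ell}\log z$. For $a\ge1$ we have
$w_a/(\omega_a\tau^a)=\ell g_k(\sigma Q)/\sigma$. Hence the logarithm of the expression
maximized in \eqref{Phi} is
$$
E-\sum_{a=1}^k\omega_a\log\tau^a\le\Big(1-\frac1\ell\Big)E-\frac{k+1}{2k\ell^2}\log z
\le\frac{\log\lambda}{\kappa}.
$$
Letting $k\to\infty$ at fixed $Q$ covers the case $k=\infty$. Thus
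$\Phi_{\ell,k}(\lambda)\le\lambda^{1/\kappa}$, that is, $\Lambda_{\ell,k}(\mu)\ge\mu^\kappa$.

On the other hand, $g_k(x)=x-(1+1/k)x^2/2+O(x^3)$. The choice $Q=1/\ell$ therefore gives
$\Phi_{\ell,k}(\lambda)\ge1-\sigma/\kappa+O(\sigma^2)$ as $\sigma\to0$. The two bounds imply
the stated limit.
\end{proof}

\begin{remark}
For $\ell=2$ and $k=\infty$, the substitution $e^u=1+\sigma Q$ gives
$\Phi_2(\lambda)^2=4\sigma^{-2}\max_u u(z-e^u)$. The maximum occurs where $z=(1+u)e^u$, and
this yields \eqref{curve}. A similar calculation gives
$\Lambda_{2,1}(\mu)=\big(\mu/(2-\mu)\big)^2$.
\end{remark}

\subsection{The limit to the acceleration}

\begin{theorem}
\label{main}
Let $B_J$ be irreducible and nonnegative with $\mu<1$, and let $\ell\ge\ell(B_J)$ be a real
number. Then every splitting $\cB_{(d)}$ of $B_J$, of any order, satisfies
$$
\mu^{2\ell^2}\le\Lambda_\ell(\mu)<\rho(\cB_{(d)})\le\mu .
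$$
In particular, $1\le\spd(\cB_{(d)})<2\ell^2$. If $B_J$ is symmetrizable, then
$\spd(\cB_{(d)})<8$.
\end{theorem}

\begin{proof}
Put $\lambda:=\rho(\cB_{(d)})$. The outer inequalities follow from Lemma~\ref{curves} and
Theorem~\ref{comparison}, so it remains to show that $\mu<\Phi_\ell(\lambda)$.

Take a cycle decomposition with $\sum_C\gamma_C\ge1/\ell$. After dividing the coefficient of
one cycle between two copies of it, if necessary, we can select a subfamily whose coefficients
add up to exactly $1/\ell$. On each selected cycle we \emph{mark} one delayed passage. Give
the passage $s=(C,j)$ the mass $\gamma_C$. All passages together have mass
$\sum_C\gamma_C|C|=1$, so the marked ones have mass $1/\ell$ and the others have mass
$1-1/\ell$.

With the numbers of Lemma~\ref{local}, define
\begin{equation}
Q_j:=\sum_{\substack{s\text{ at }j\\ \text{marked}}}w_s,\qquad
X_j:=\sum_{\substack{s\text{ at }j\\ \text{marked}}}\frac{w_s}{h_s},\qquad
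Z_j:=\sum_{\substack{s\text{ at }j\\ \text{unmarked}}}\frac{w_s}{h_s},
\label{QXZ}
\end{equation}
and let $Q$, $X$, $Z$ be their averages with the weights $\pi_j$. Raising (a2) to the power
$\gamma_C$ and multiplying over the whole decomposition, we obtain the identity
$$
\mu=\prod_{s=(C,j)}\left(\frac{\pi_jw_s}{\gamma_Ch_s}\right)^{\gamma_C}.
$$
We apply the weighted arithmetic-geometric mean inequality to the marked factors, with weights
$\ell\gamma_C$, and separately to the unmarked ones, with weights $\ell\gamma_C/(\ell-1)$. The
result is
\begin{equation}
\mu\le(\ell X)^{1/\ell}\left(\frac{\ell Z}{\ell-1}\right)^{1-1/\ell}.
\label{AMGM}
\end{equation}

By (a1) and $h_s\ge1$ we have $Z_j\le1-Q_j$. Since unmarked passages exist, $0<Z\le1-Q$. By
(a3) we have $\sigma X_j\le g_\infty(\sigma Q_j)$, with strict inequality at each vertex that
has a marked passage. The concavity of $g_\infty$ then gives $\sigma X<g_\infty(\sigma Q)$.
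Substituting into \eqref{AMGM}, we conclude that $\mu<\Phi_\ell(\lambda)$.
\end{proof}

\section{The depth-first splittings}
\label{DF}

In this section we construct splittings that approach the lower bound of
Theorem~\ref{main}.

\begin{definition}
The graph $G$ is a (directed) \emph{cactus} if it can be grown from one vertex, the
\emph{root}, by repeatedly attaching a cycle that shares exactly one vertex, its \emph{base},
with the part already built. The \emph{parent cycle} of a vertex other than the root is the
cycle whose attachment created it.
\end{definition}

By induction, the attached cycles are the only cycles of a cactus. Each arc lies on exactly
one of them, so they form a cycle decomposition with $\gamma_C=\varphi_e$ for $e\in C$. In
this section passages refer to that decomposition. A tree with both orientations of each edge
is a cactus whose cycles have length $2$.

\begin{definition}
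Let $G$ be a cactus with $d$ arcs, and order the cycles based at each vertex in any way.
Traverse $G$ from the root by the following rule: on first reaching a vertex, run through the
cycles based there in the chosen order, applying the rule to each new vertex met, and then
leave along the parent cycle, if there is one. Every arc is traversed once. The labels
$d,d-1,\ldots,1$, assigned in the order of traversal, define a \emph{depth-first splitting}
$\cB_{DF}$.
\end{definition}

Suppose that $k\ge0$ cycles are based at $j$. Let $f_a$ and $e_a$ be the arcs of the $a$-th
one that leave and enter $j$, and let $f_0$ and $e_0$ be those of the parent cycle, which are
absent at the root. These arcs are traversed in the order $e_0,f_1,e_1,\ldots,f_k,e_k,f_0$.
Therefore
\begin{equation}
\chi(e_a,f_{a'})=1\iff1\le a'\le a .
\label{DF-delays}
\end{equation}

\subsection{Optimality on cacti}

\begin{lemma}
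\label{certificate}
Let $G$ be a cactus and $\lambda\in(0,1)$. Suppose that numbers $r_s\in(0,1)$, indexed by the
passages, satisfy
\begin{equation}
\prod_{s\text{ at }j}(1-r_s)\ge\lambda,\qquad
\lambda\prod_{s\text{ on }C}r_s\ge(1-\lambda)^{|C|}\,b(C)
\label{cert}
\end{equation}
for all vertices $j$ and all cycles $C$. Then every depth-first splitting has
$\rho(\cB_{DF})\le\lambda$.
\end{lemma}

\begin{proof}
At a vertex $j$, write $r_a$ for the number of the passage $e_a\to f_a$, with $r_0:=0$ at the
root. Set $K_0:=1$ and $K_a:=K_{a-1}/(1-r_a)$ for $1\le a\le k$. Define
$$
w_{f_0}:=\frac{zr_0}{\sigma},\qquad
w_{f_a}:=\frac{K_a-K_{a-1}}{\sigma}=\frac{r_aK_a}{\sigma}\quad(a\ge1),\qquad
h_{e_a}:=K_a\quad(a\ge0).
$$
Doing this at all vertices assigns positive numbers $w_e$ and $h_e$ to every arc. The first
condition in \eqref{cert} says that $K_k\le z(1-r_0)$. Hence
$$
\sum_{a=0}^kw_{f_a}=\frac{K_k-1+zr_0}{\sigma}\le1,
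$$
and \eqref{DF-delays} gives
$$
\sum_{f\text{ leaves }j}z^{\chi(e_a,f)}w_{f}\le1+\sigma(w_{f_1}+\cdots+w_{f_a})=h_{e_a}.
$$
Let $\widehat M(z)$ be the arc matrix with the same labels and the weights
$\widehat b_e:=w_e/h_e$. We have shown that $\widehat M(z)w\le w$, so
$\rho(\widehat M(z))\le1$.

The ratio $w_{f_s}/h_{e_s}$ equals $r_s/\sigma$ at the base of a cycle and $zr_s/\sigma$ at
its other vertices. Since $z/\sigma=1/(1-\lambda)$, the second condition in \eqref{cert} gives
$$
\widehat b(C)=\lambda(1-\lambda)^{-|C|}\prod_{s\text{ on }C}r_s\ge b(C).
$$
By Remark~\ref{trace} we get $\rho(M(z))\le1$, and Lemma~\ref{arc} completes the proof.
\end{proof}

\begin{theorem}
\label{optimal}
Let $B_J$ be nonnegative with $\mu<1$, and let its graph be a cactus. Then
$$
\rho(\cB_{DF})\le\rho(\cB_{(d)})
$$
for every depth-first splitting $\cB_{DF}$ and every splitting $\cB_{(d)}$ of $B_J$.
\end{theorem}

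\begin{proof}
Apply Lemma~\ref{local} to $\cB_{(d)}$, with $\lambda:=\rho(\cB_{(d)})$. On each cycle, mark
one passage that is delayed for $\cB_{(d)}$. Put
$$
r_s:=\sigma\,\frac{w_s}{h_s}\ \text{ if $s$ is marked},\qquad
r_s:=(1-\lambda)\frac{w_s}{h_s}\ \text{ otherwise}.
$$
These numbers lie in $(0,1)$ by (a1) and (a3). Since $\gamma_C=\varphi_e$ on $C$, property
(a2) gives the second condition in \eqref{cert} with equality. With $Q_j$ as in \eqref{QXZ},
the unmarked $r_s$ at $j$ add up to at most $(1-\lambda)(1-Q_j)$. Using (a3) for the marked
ones, we get
$$
\prod_{s\text{ at }j}(1-r_s)\ge\frac{1-(1-\lambda)(1-Q_j)}{1+\sigma Q_j}=\lambda .
$$
Thus Lemma~\ref{certificate} applies.
\end{proof}

Let $L^{(i)}$ and $U^{(i)}$ be obtained from $L$ and $U$ by keeping only the $i$-th row. It is
proved in \cite{NTZ} that the iteration matrix of
\begin{equation}
\cB_{FTR}:=\{L^{(2)},\ldots,L^{(n)},U^{(n-1)},\ldots,U^{(1)}\},
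\label{FTR}
\end{equation}
with any zero elements omitted, has the same nonzero eigenvalues as $B_{sGS}$. For a
tridiagonal matrix, \eqref{FTR} is the depth-first splitting of the path with root $1$. So
Theorem~\ref{optimal} has the following consequence.

\begin{corollary}
If $B_J$ is irreducible, nonnegative and tridiagonal with $\mu<1$, then
$\rho(B_{sGS})\le\rho(\cB_{(d)})$ for every splitting $\cB_{(d)}$ of $B_J$.
\end{corollary}

\subsection{The exact range of the spectral radius}

\begin{proposition}
\label{construction}
Let $\ell\ge2$ and $k\ge1$ be integers, let $0<\mu<1$ and let
$\Lambda_{\ell,k}(\mu)<\lambda<1$. There is a nonnegative matrix $B_J$ with spectral radius
$\mu$ and at most $k+1$ nonzero entries per row, whose graph is a cactus with all cycles of
length $\ell$, and for which $\rho(\cB_{DF})\le\lambda$. For $\ell=2$ it can be chosen
symmetric.
\end{proposition}

\begin{proof}
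Let $Q$ attain the maximum in \eqref{Phi}, and put
$$
\tau:=(1+\sigma Q)^{1/k},\qquad
\beta:=\frac{(\ell-1)^{\ell-1}}{\ell^\ell}=\max_{0\le x\le1}(1-x)x^{\ell-1}.
$$
Since $\mu<\Phi_{\ell,k}(\lambda)$, there is an integer $H\ge1$ such that
\begin{equation}
\mu^\ell\Big(\beta+\frac1H\Big)\le\beta\,\Phi_{\ell,k}(\lambda)^\ell
=\frac{k(1-1/\tau)(1-Q)^{\ell-1}}{\sigma}.
\label{depth}
\end{equation}

Give the root the level $0$. To each vertex of level $p<H$ attach $k$ cycles of length $\ell$,
and give their new vertices the level $p+1$. An arc that leaves a vertex of level $p$ receives
the weight $\mu p/H$ if it belongs to the parent cycle of that vertex, and the weight
$\mu(1-p/H)/k$ otherwise. All row sums equal $\mu$, so $\rho(B_J)=\mu$. By \eqref{depth}, a
cycle whose new vertices have level $p$ satisfies
$$
b(C)=\frac{\mu^\ell}{k}\Big(1-\frac{p-1}{H}\Big)\Big(\frac pH\Big)^{\ell-1}
\le\frac{\mu^\ell}{k}\Big(\beta+\frac1H\Big)\le\frac{(1-1/\tau)(1-Q)^{\ell-1}}{\sigma}.
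$$

Take $r_s:=1-1/\tau$ at the base of each cycle, and $r_s:=(1-\lambda)(1-Q)=1-\lambda\tau^k$ at
its other vertices. The last display is then the second condition in \eqref{cert}. The product
of the numbers $1-r_s$ at a vertex equals $\tau^{-k}$ at the root, $\lambda\tau^k$ at level
$H$, and $\lambda$ elsewhere. As $1<\tau^k<z$, the first condition holds as well.
Lemma~\ref{certificate} gives $\rho(\cB_{DF})\le\lambda$. For $\ell=2$ we symmetrize by
Remark~\ref{trace}.
\end{proof}

\begin{theorem}
\label{range}
Let $\ell\ge2$ be an integer and $0<\mu<1$. Let $B_J$ range over the irreducible nonnegative
Jacobi matrices of all dimensions with $\rho(B_J)=\mu$ and $\ell(B_J)=\ell$, and let
$\cB_{(d)}$ range over all their splittings. Then the set of values of $\rho(\cB_{(d)})$ is
exactly the interval
$$
\big(\Lambda_\ell(\mu),\,\mu\big].
$$
If $\mu$ also varies in $(0,1)$, the set of speedup factors is exactly $[1,2\ell^2)$. For
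$\ell=2$, both statements remain true when $B_J$ is restricted to symmetric matrices.
\end{theorem}

\begin{proof}
By Theorem~\ref{main} all values lie in the interval, and the Jacobi splitting gives the value
$\mu$. Let $\Lambda_\ell(\mu)<\lambda<\mu$ and choose
$\lambda_0\in(\Lambda_\ell(\mu),\lambda)$. Since $g_k\to g_\infty$, we have
$\Phi_{\ell,k}(\lambda_0)>\mu$ for some finite $k$. Proposition~\ref{construction} provides a
matrix $B^{(0)}$ with spectral radius $\mu$ and $\rho(\cB_{DF})\le\lambda_0$.

Attach one more cycle of length $\ell$ to the root. Keep the old labels, and give all the new
arcs one common new label. Extend $B^{(0)}$ by zeros, and let $B^{(1)}$ have the entries $\mu$
on the new cycle and zeros elsewhere. For $0\le x\le1$ set
$$
B^{(x)}:=\mu\,\frac{(1-x)B^{(0)}+xB^{(1)}}{\rho\big((1-x)B^{(0)}+xB^{(1)}\big)} .
$$
The denominator is positive and continuous. For $0<x<1$, the graph of $B^{(x)}$ is the enlarged
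cactus, so $B^{(x)}$ is irreducible with $\rho(B^{(x)})=\mu$ and $\ell(B^{(x)})=\ell$.

Let $M_x(z)$ be the arc matrix of the enlarged cactus with the weights of $B^{(x)}$. At $x=0$
the rows of the new arcs vanish, and Lemma~\ref{arc} for the old cactus gives
$\rho(M_0(1/\lambda))<1$. At $x=1$ the rows of the old arcs vanish, and all pairs on the new
cycle are delayed, so $\rho(M_1(1/\lambda))=\mu/\lambda>1$. By continuity,
$\rho(M_x(1/\lambda))=1$ for some $x\in(0,1)$. By Lemma~\ref{arc}, the corresponding splitting
of $B^{(x)}$ has spectral radius $\lambda$. For $\ell=2$ we symmetrize by Remark~\ref{trace}.

The statement on speedup factors now follows from Lemma~\ref{curves}.
\end{proof}

\section{The case of sparse symmetric matrices}
\label{sparse}

The symmetric matrices used to approach the speedup $8$ have many entries in some rows. If the
number of entries per row is bounded, the lower bound improves and can again be determined
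exactly.

\begin{theorem}
\label{sparse-thm}
Let $m\ge2$. Let $B_J$ be irreducible, nonnegative and symmetrizable, with $\mu<1$ and at most
$m$ nonzero entries per row. Then every splitting of $B_J$ satisfies
$$
\rho(\cB_{(d)})\ge\Lambda_{2,m-1}(\mu),\qquad \spd(\cB_{(d)})\le\frac{8(m-1)}{m}.
$$
For each $\mu\in(0,1)$, the number $\Lambda_{2,m-1}(\mu)$ is the infimum of $\rho(\cB_{(d)})$
over these matrices, of all dimensions, and their splittings. When $\mu$ also varies,
$8(m-1)/m$ is the supremum of the speedup factors.
\end{theorem}

\begin{proof}
Put $k:=m-1$ and $\lambda:=\rho(\cB_{(d)})$. It suffices to prove that
$\mu\le\Phi_{2,k}(\lambda)$, because the other assertions then follow from Lemma~\ref{curves}
and Proposition~\ref{construction}.

Decompose $\varphi$ into cycles of length $2$, one for each pair of opposite arcs. There are at
most $m$ passages at each vertex. Mark one delayed passage on each cycle and use the notation
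\eqref{QXZ}. Inequality \eqref{AMGM} becomes $\mu^2\le4XZ$.

Let $Q_*$ attain the maximum that defines $\Phi_{2,k}(\lambda)$, and put
$$
\tau:=(1+\sigma Q_*)^{1/k},\qquad X_*:=\frac{k(1-1/\tau)}{\sigma},\qquad Z_*:=1-Q_*,
$$
so that $\Phi_{2,k}(\lambda)^2=4X_*Z_*$. Stationarity at $Q_*$ means that
$g_k'(\sigma Q_*)Z_*=X_*$, where $g_k'(\sigma Q_*)=\tau^{-k-1}$. Since $\sigma Z_*=z-\tau^k$,
this condition and Bernoulli's inequality give
\begin{equation}
z=\tau^k\big(1+k(\tau-1)\big)\le\tau^{2k}.
\label{bernoulli}
\end{equation}

We claim that, at every vertex,
\begin{equation}
\frac{X_j}{X_*}+\frac{Z_j}{Z_*}\le2 .
\label{tangent}
\end{equation}
Suppose first that at most $k$ passages at $j$ are marked. By Lemma~\ref{local}, the left-hand
side is at most the value at $Q_j$ of the concave function
$$
x\longmapsto\frac{g_k(\sigma x)}{\sigma X_*}+\frac{1-x}{Z_*}.
$$
This function is stationary at $Q_*$, where it equals $2$, so \eqref{tangent} holds. In the
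remaining case there are exactly $m$ passages at $j$ and all are marked. Then $Z_j=0$ and
$Q_j=1$. Since $m\le2k$, property (a3) and \eqref{bernoulli} yield
$$
\sigma X_j\le g_m(\sigma)\le g_{2k}(\sigma)=2k\big(1-z^{-1/(2k)}\big)\le2k(1-1/\tau)=2\sigma X_*,
$$
and \eqref{tangent} holds again.

Averaging \eqref{tangent} with the weights $\pi_j$ gives $X/X_*+Z/Z_*\le2$. Hence
$XZ\le X_*Z_*$ and $\mu\le\Phi_{2,k}(\lambda)$.
\end{proof}

For instance, no splitting has a speedup above $6$ for the five-point Dirichlet Laplacian,
whatever the mesh size.

\section{The Gauss-Seidel methods}
\label{GS}

To evaluate individual splittings we use their \emph{delay frequency}
$$
\Delta(\cB):=\sum_{j=1}^n\frac1{\pi_j}\sum_{e\text{ enters }j}\ \sum_{f\text{ leaves }j}
\varphi_e\varphi_f\,\chi(e,f)>0 .
$$
This is the probability that two successive steps of the stationary Markov chain with
transition probabilities $\varphi_{ij}/\pi_i$ form a delayed pair. It does not change when
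$B_J$ is multiplied by a positive number.

\begin{proposition}
\label{frequency}
Let $B_J$ be irreducible and nonnegative with $\mu<1$. Then $\spd(\cB)\le1/\Delta(\cB)$ for
every splitting $\cB$. If the labels are kept fixed and $B_J$ is rescaled so that
$\mu\to1^-$, then $\spd(\cB)\to1/\Delta(\cB)$.
\end{proposition}

\begin{proof}
The function $F(x):=\log\rho(M(e^x))-\log\mu$ is unaffected by rescaling, and $F(0)=0$. It is
convex by Kingman's theorem~\cite{Ki}, which says that the spectral radius of a nonnegative
matrix is log-convex in a parameter if its nonzero entries are. The matrix $M(1)$ has left and
right Perron vectors with the components $u_i$ and $b_{ij}v_j$ at the arc $(i,j)$, and their
scalar product is $\mu$. The perturbation formula for a simple eigenvalue gives
$$
F'(0)=\mu^{-2}\sum_{(i,j)\to(j,j')}u_ib_{ij}b_{jj'}v_{j'}\,\chi\big((i,j),(j,j')\big)=\Delta(\cB).
$$
By Lemma~\ref{arc}, the number $x:=-\log\rho(\cB)>0$ satisfies $F(x)=-\log\mu$. Hence
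$\spd(\cB)=x/F(x)\le1/F'(0)$. Since $F$ is strictly increasing, $x\to0$ as $\mu\to1^-$, and
the limit follows.
\end{proof}

\begin{corollary}
\label{GS-bounds}
Let $B_J$ be irreducible and nonnegative with $\mu<1$, and let $\ell:=\ell(B_J)$. For every
ordering of the unknowns,
$$
\spd(B_{fGS})\le\ell,\qquad \spd(B_{bGS})\le\ell,\qquad \spd(B_{sGS})\le\ell^2 .
$$
\end{corollary}

\begin{proof}
Take a cycle decomposition with $\sum_C\gamma_C=1/\ell$.

For the splitting by rows, $t(i,j)=i$, a pair is delayed exactly when its first arc belongs to
$U$. Thus $\rho(M(z))=\rho(L+zU)$. When this number is $1$, the Perron vector of $L+zU$ is a
positive eigenvector of $B_{fGS}$ for the eigenvalue $1/z$. So this splitting has the spectral
radius $\rho(B_{fGS})$. Each cycle contains an arc of $U$, whence
$\Delta=\sum_{i<j}\varphi_{ij}\ge1/\ell$. Reversing the ordering gives the backward case.

For the splitting \eqref{FTR}, the pair $(i,j)\to(j,j')$ is delayed exactly when
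$j<\min\{i,j'\}$. Let $a_j$ be the sum of the $\gamma_C$ over the cycles whose smallest vertex
is $j$. By the Cauchy-Schwarz inequality,
$$
\Delta(\cB_{FTR})\ge\sum_j\frac{a_j^2}{\pi_j}\ge\Big(\sum_ja_j\Big)^2=\frac1{\ell^2}.
$$
Proposition~\ref{frequency} completes the proof.
\end{proof}

For $\ell=2$, the first inequality is the bound of Kahan and Varga recalled in
Section~\ref{introduction}.

\section{Examples}
\label{examples}

All the values below come from the closed formulas of this paper.

\begin{example}
Let $B_J$ be symmetric with $\mu=0.9$. By Corollary~\ref{GS-bounds}, every ordering gives
$\rho(B_{fGS})\ge0.81$ and $\rho(B_{sGS})\ge0.6561$. Formula \eqref{curve}, with
$u\approx0.391$, gives $\Lambda_2(0.9)\approx0.486$. The supremum of the speedup factors at
this value of $\mu$ is thus about $6.84$.
\end{example}

\begin{example}
Consider the rooted tree of depth $H$ in which every vertex of level less than $H$ has $k$
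children. Let the root send the weight $\mu/k$ to each child, and each leaf the weight $\mu$ to
its parent. Let every other vertex send $\mu/2$ to its parent and $\mu/(2k)$ to each child. The
matrix can be made symmetric by Remark~\ref{trace}.

The levels $0$ and $H$ have $\pi$-mass $1/(2H)$, and the others have mass $1/H$. By
\eqref{DF-delays},
$$
\Delta(\cB_{DF})=\frac{k+1}{2k}\Big(\frac1{2H}+\frac{H-1}{4H}\Big),\qquad
\lim_{\mu\to1^-}\spd(\cB_{DF})=\frac{8kH}{(k+1)(H+1)} .
$$
For $k=H=3$, that is $n=40$, the limit is $4.5$. Symmetric Gauss-Seidel cannot exceed $4$ in
any ordering.
\end{example}

\begin{example}
Let $b_{ij}=\mu/(n-1)$ for all $i\ne j$. Each pair $e\to f$ lies on exactly one cycle of length
$2$ or $3$. Each of these cycles contains at least one delayed pair, and exactly one for the
splitting \eqref{FTR}. Therefore every splitting satisfies
$$
\Delta(\cB)\ge\frac{\binom n2+2\binom n3}{n(n-1)^2}=\frac{2n-1}{6(n-1)}=\Delta(\cB_{FTR}).
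$$
All speedup factors of this matrix are thus at most $6(n-1)/(2n-1)<3$, and symmetric
Gauss-Seidel reaches this bound in the limit $\mu\to1^-$. This is consistent with the speedups
close to $3$ reported in \cite{NTZ} for dense random nonnegative matrices. The same frequency
$1/3$ of local minima underlies the randomized Bellman-Ford algorithm of Bannister and
Eppstein~\cite{BE}.
\end{example}

\section{Conclusions}
\label{conclusions}

For irreducible, nonnegative and convergent Jacobi matrices, we have replaced the qualitative
comparison \eqref{NTZ} by sharp two-sided estimates. The speedup is at most $\ell$ for
Gauss-Seidel, at most $\ell^2$ for symmetric Gauss-Seidel, and less than $2\ell^2$ for every
splitting. For integer $\ell$, and in particular for symmetric matrices, the exact range of the
spectral radius is $(\Lambda_\ell(\mu),\mu]$.

Two questions remain open. For noninteger $\ell$, Theorem~\ref{main} holds, but we do not claim
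that its lower bound is the best possible. Moreover, the sharpness statements refer to classes
of matrices of unbounded dimension. For an individual matrix and a fixed $\mu$, we have found a
fastest splitting only when the graph is a cactus. It would be interesting to find one for the
grids that arise from discretized differential equations.

\end{document}
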